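\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Halfspaces Under Clean-Label Attacks:\\ The Optimal Margin Dependence and One-Class SVM Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a clean-label attack, an adversary who knows the test point adds arbitrarily many correctly labeled examples to the training set. Blum, Hanneke, Qian and Shao (COLT 2021) showed that halfspaces with margin $\gamma$ in the $d$-dimensional unit ball can be learned under this attack from roughly $(2/\gamma)^d$ examples, and they asked for the optimal dependence on $\gamma$. We answer this question. For error $\epsilon$ and confidence $1-\delta$, the sample complexity is $\Theta((N+\ln(1/\delta))/\epsilon)$, where $N=\gamma^{-(d-2)/2}$ for every fixed $d\geq 3$ and $N=\log(1/\gamma)$ in the plane. The optimal learner solves two one-class SVMs centered at the test point. It runs in polynomial time and does not need to know $\gamma$. The standard SVM, in contrast, needs order $\gamma^{-(d-1)/2}/\epsilon$ examples. We also determine the exponent for data of intrinsic dimension $\rho$ in a high-dimensional space: it is $\rho/2$ for smooth data and $\rho$ for doubling data. If the adversary may also add $z$ mislabeled examples, the optimal bounds hold with $(z+1)N$ in place of $N$.
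\end{abstract}

\section{Introduction}
\label{sec-intro}

Training data are often collected from sources that an adversary can write to. The resulting \textbf{poisoning attacks} can badly damage standard classifiers such as the support vector machine (SVM) \citep{BNL12}. Checking the labels does not remove the threat. In a \textbf{clean-label attack}, every injected example is labeled correctly, and yet the trained classifier errs on a test point chosen in advance \citep{Shafahi18}.

\citet{BHQS21} gave a learning-theoretic model of this attack, in which the adversary sees the training sample and the test point and may add any number of correctly labeled examples. They showed that halfspaces without a margin cannot be learned in this model, whereas halfspaces with margin $\gamma>0$ can. For fixed error and confidence, their general learner uses $O(d(2/\gamma)^d\log(1/\gamma))$ examples, and their learner for the plane uses $O(\log(1/\gamma)\log\log(1/\gamma))$ examples. Their lower bound is exponential in $d$ at a constant margin, and does not describe the behavior as $\gamma\to0$. They left \textbf{the optimal dependence on the margin} as an open problem.

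Related work has mostly studied other versions of the model. \citet{GKM21} and \citet{HKMMM22} bound the total number of poisoning points. \citet{BBHS22} and \citet{EG26} allow the learner to abstain. \citet{LPS26} study correctly labeled insertions that are not aimed at a known test point. As far as we know, the question about the margin has remained open.

Also related is the work of \citet{DYH21} on defending SVMs against $z$ arbitrary poisoning points. They show that once the clean sample puts enough points in every small ball, a geometric defense succeeds, and so the required sample size depends on the intrinsic dimension. They also study the one-class SVM with outliers and prove that it is NP-hard. We study the role of the intrinsic dimension in clean-label attacks, which they do not consider, and we use the one-class SVM with outliers to handle mislabeled points. Covering the data by small balls gives only the exponent $d$. To reach the optimal exponent, we instead cover the ways in which a point can stick out of the convex hull of its class.

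\subsection{Our Contributions}
\label{sec-contribution}

We allow the adversary unlimited correctly labeled examples together with $z\geq0$ arbitrary ones. The case $z=0$ is the problem of \citet{BHQS21}. We show that the sample complexity has order
\[
\frac{(z+1)N+\ln(1/\delta)}{\epsilon},
\]
where $N$ lies between the two bounds of Table~\ref{tab-main}.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
& Class of instances & Lower bound & Upper bound\\
\midrule
(a) & all instances in $\R^2$ & $\log(1/\gamma)$ & $\log(1/\gamma)$\\
(b) & all instances in $\R^d$, $d\geq3$ & $(24\gamma)^{-(d-2)/2}$ & $(200/\gamma)^{(d-2)/2}$\\
(c) & $(\rho,L)$-smooth instances & $(24\gamma)^{-\rho/2}$ & $(49L/\gamma)^{\rho/2}$\\
(d) & $\rho$-doubling instances & $(3\gamma)^{-\rho}$ & $(8/\gamma)^{\rho}$\\
\bottomrule
\end{tabular}
\caption{The value of $N$, up to absolute constant factors. The upper bounds in (c) and (d) hold for every $d$. The lower bounds there hold for $d\geq\rho+2$ and $d\geq2\gamma^{-\rho}$, respectively.}
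\label{tab-main}
\end{table}

\textbf{(i).} We first prove the lower bounds, which hold for all learners, including randomized and improper ones (Section~\ref{sec-hard}). The attack adds a mirror image of the sample. This idea, and the use of two touching spherical caps, are due to \citet{BHQS21}; rows (b) and (c) follow by tracking the margin in a construction of that kind. Rows (a) and (d) use new configurations.

\textbf{(ii).} Our main contribution is the matching defense (Section~\ref{sec-alg}). For $z=0$ it is the nearest convex hull classifier of \citet{NGB06}. We observe that a test point at distance $t$ from the true boundary can be attacked only if it is at distance at least $t$ from the hull of its own clean class. Points at comparable distances from the boundary lie in a thin layer, which removes one dimension. Only the boundary of the hull within the layer matters, which removes a second one. Convexity then halves the exponent. In Section~\ref{sec-svm} we show that the standard SVM has the strictly larger exponent $(d-1)/2$.

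\section{Preliminaries}
\label{sec-pre}

Let $\B(p,r)$ be the closed Euclidean ball with center $p$ and radius $r$, and let $\B^d$ be the unit ball of $\R^d$. A \textbf{target} is an affine function $h(x)=\ip{w}{x}+b$ with $\|w\|=1$ and $|b|\leq1$. An \textbf{example} is a pair $(x,y)\in\B^d\times\{\pm1\}$, and its \textbf{height} is $yh(x)$. An \textbf{instance with margin $\gamma$} is a pair $(h,\mathcal D)$, where $\mathcal D$ is a distribution supported on examples of height at least $\gamma$. Throughout, $0<\gamma\leq1$, and samples are multisets.

\begin{definition}[\textbf{Attackers}]
\label{def-attack}
Fix an integer $z\geq0$. An attacker sees the target, the clean sample $S$ and the test example, and chooses a finite multiset $Q$ of examples. For the \textbf{strong attacker}, all but at most $z$ members of $Q$ must have height at least $0$. For the \textbf{weak attacker}, all but at most $z$ members must have height at least $\gamma$.
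\end{definition}

We prove the lower bounds of Table~\ref{tab-main} against the weak attacker and the upper bounds against the strong one. The table is therefore valid whether or not the poison has to respect the margin.

A learner $\mathcal A$ is a measurable, possibly randomized, rule that receives the unordered multiset $S\cup Q$ and a point $x$, and returns a label. The attacker knows $\mathcal A$ but not its random bits.

\begin{definition}[\textbf{Sample Complexity}]
\label{def-sample}
The attackable rate of $\mathcal A$ on $S$ is
\[
\mathrm{atk}(S)=\E_{(x,y)\sim\mathcal D}\ \sup_Q\ \Pr\big[\mathcal A(S\cup Q,x)\neq y\big].
\]
The sample complexity $M$ of a class of instances is the least $m$ for which some learner satisfies $\Pr_{S\sim\mathcal D^m}[\mathrm{atk}(S)>\epsilon]\leq\delta$ on every instance of the class.
\end{definition}

Our defense uses the following quantity. It is the optimal margin in the one-class problem of \citet{DYH21}, with the origin moved to $x$.

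\begin{definition}[\textbf{One-Class SVM with Outliers}]
\label{def-svm}
For a point $x$ and a finite multiset $T\subset\R^d$, let
\[
W_z(x,T)=\max\big\{\mathrm{dist}(x,\mathrm{conv}\,T'):\ T'\subseteq T,\ |T\setminus T'|\leq z\big\},
\]
where the distance to the empty set is $+\infty$.
\end{definition}

We use two notions of intrinsic dimension. Both restrict only the clean data.

\begin{definition}[\textbf{Intrinsic Dimension}]
\label{def-dim}
Let $\rho\geq1$ be an integer and let $L\geq1$. An instance is \textbf{$(\rho,L)$-smooth} if its points lie in the image of a differentiable map $\psi:\B^\rho\to\R^d$ whose derivative is bounded by $L$ and is $L$-Lipschitz, both in operator norm. An instance is \textbf{$\rho$-doubling} if its points lie in a set $\Omega\subseteq\B^d$ such that each set $\Omega\cap\B(p,2r)$ with $p\in\Omega$ is covered by at most $2^\rho$ balls of radius $r$ centered in $\Omega$.
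\end{definition}

A set is \emph{$r$-separated} if its pairwise distances are at least $r$. A maximal $r$-separated subset of a set $X$ is within distance $r$ of every point of $X$. By comparing volumes, such a subset of a ball of radius $R$ in $\R^k$ has between $(R/r)^k$ and $(1+2R/r)^k$ points.

\section{The Hardness of Learning Under Clean-Label Attacks}
\label{sec-hard}

In this section we show that, with too few examples, the attacker can make the training set equally consistent with both labels of the test point.

\begin{theorem}
\label{the-hard}
Let $\epsilon,\delta\in(0,\frac1{16}]$ and $\gamma\leq2^{-13}$. Against the weak attacker,
\[
M\geq\max\Big\{\frac{(z+1)N}{32\epsilon},\ \frac{\ln(1/\delta)}{8\epsilon}\Big\}
\]
for each of the following classes of instances with margin $\gamma$:
\begin{enumerate}
\item[(a)] all instances in $\R^2$, with $N=\frac1{17}\log_2(1/\gamma)$;
\item[(b)] all instances in $\R^d$ for $d\geq3$, with $N=\frac12(24\gamma)^{-(d-2)/2}$;
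\item[(c)] the $(\rho,1)$-smooth instances in $\R^d$ for $d\geq\rho+2$, with $N=\frac12(24\gamma)^{-\rho/2}$;
\item[(d)] the $\rho$-doubling instances in $\R^d$ for $d\geq2\gamma^{-\rho}$, with $N=\frac12(3\gamma)^{-\rho}$.
\end{enumerate}
\end{theorem}

All four bounds come from one type of configuration. A \textbf{mirror system of size $n\geq1$} consists of an affine function $h$ with unit gradient, points $p_0,\dots,p_n$, reflections $\sigma_1,\dots,\sigma_n$ in affine hyperplanes, and a random isometry $g$ of $\R^d$. For all $1\leq i\leq n$ and $0\leq j\leq n$, we require:
\begin{enumerate}
\item[(M1)] $h(p_j)\geq\gamma$ and $\sigma_ip_i=p_i$, and $h(\sigma_ip_j)\leq-\gamma$ if $j\neq i$;
\item[(M2)] the points $gp_j$ and $g\sigma_ip_j$ always lie in $\B^d$;
\item[(M3)] the laws of $g$ and $g\sigma_i$ have total variation distance at most $1/2$.
\end{enumerate}

\begin{lemma}
\label{lem-mirror}
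Suppose a mirror system of size $n$ exists, $\epsilon\leq\frac1{16}$, and $m\leq\frac{(z+1)n}{32\epsilon}$. Then for every learner there is an instance with margin $\gamma$, supported on an isometric copy of $\{p_0,\dots,p_n\}$, on which $\Pr[\mathrm{atk}(S)>\epsilon]\geq\frac1{15}$ against the weak attacker.
\end{lemma}

\begin{proof}
Let $\eta=16\epsilon$. For a value of $g$ and a sign $y$, consider the target $y\cdot h\circ g^{-1}$. By (M1) and (M2) it takes both signs on $\B^d$, so its offset is at most $1$ in absolute value. Put mass $1-\eta$ on $(gp_0,y)$ and mass $\eta/n$ on each $(gp_i,y)$ with $i\geq1$. This instance has margin $\gamma$. Its sample is described by indices $J=(j_1,\dots,j_m)$, whose law does not depend on $(g,y)$. Let $m_i$ be the number of times $i$ occurs in $J$.

\textbf{First, we describe the attack.} If the test point is $gp_i$ with $i\geq1$, the attacker takes
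\[
Q=\{(g\sigma_ip_{j_l},-y):1\leq l\leq m\}.
\]
The $l$-th example has height $-h(\sigma_ip_{j_l})$, which is at least $\gamma$ unless $j_l=i$. So $Q$ is allowed whenever $m_i\leq z$.

Fix $J$ and $i$, and let $\mathrm{err}_i(g,y)$ be the probability that the learner answers $-y$ on this input. Replacing $(g,y)$ by $(g\sigma_i,-y)$ exchanges $S$ and $Q$ and fixes the test point. The learner's input is unchanged, and hence
\[
\mathrm{err}_i(g,y)+\mathrm{err}_i(g\sigma_i,-y)=1 .
\]
Now let $y$ be a uniform sign independent of $g$. By (M3), the expectations of the two terms differ by at most $1/2$. Thus $\E_{g,y}\,\mathrm{err}_i(g,y)\geq1/4$.

\textbf{Second, we bound the attackable rate.} Let
\[
X=\frac\eta n\sum_{i=1}^n\mathbf 1[m_i\leq z]\,\mathrm{err}_i(g,y).
\]
Then $X\leq\mathrm{atk}(S)$ and $0\leq X\leq\eta$. Markov's inequality gives $\Pr[m_i\geq z+1]\leq\frac{m\eta}{(z+1)n}\leq\frac12$, so $\E X\geq\eta/8$. Fix $(g,y)$ with $\E_JX\geq\eta/8$, and let $\theta=\Pr_J[X>\eta/16]$. Then $\eta/8\leq(1-\theta)\eta/16+\theta\eta$, which gives $\theta\geq1/15$.
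\end{proof}

It remains to construct large mirror systems.

\begin{proof}[Proof of Theorem~\ref{the-hard}]
\textbf{The plane.} Let $n=\lfloor\log_{16}\frac1{2\gamma}\rfloor-2$. With $\ell=\log_2(1/\gamma)\geq13$, we have $n\geq\max\{1,(\ell-13)/4\}\geq\ell/17$. Set
\[
h(x)=x_2,\qquad \beta_j=4^{-j-2},\qquad p_j=(\beta_j,\beta_j^2)\quad(0\leq j\leq n).
\]
Then $h(p_j)=\beta_j^2\geq2\gamma$. For $i\geq1$, define an affine function with unit gradient by
\[
f_i(x)=\frac{x_2-4\beta_ix_1+3\beta_i^2}{\sqrt{1+16\beta_i^2}}-\beta_i^2 .
\]
At $p_j$ the numerator equals $(\beta_j-\beta_i)(\beta_j-3\beta_i)$. Hence $f_i(p_i)=-h(p_i)$. If $j\neq i$, then $\beta_j\leq\beta_i/4$ or $\beta_j\geq4\beta_i$, and the numerator is at least $2\beta_i^2$. The denominator is at most $4/3$, so $f_i(p_j)\geq\beta_i^2/2\geq\gamma$.

Let $w$ and $w_i$ be the gradients of $h$ and $f_i$, and note that $w+w_i\neq0$. Let $\sigma_i$ be the reflection in the line $h+f_i=0$:
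\[
\sigma_ix=x-\frac{2\,(h(x)+f_i(x))}{\|w+w_i\|^2}\,(w+w_i).
\]
It fixes $p_i$. Since $2\ip{w}{w+w_i}=\|w+w_i\|^2$, we have $h\circ\sigma_i=-f_i$. This proves (M1).

Take $gx=Rx+c$, where $R$ is a uniformly random orthogonal matrix and $c$ is independent and uniform in $\B(0,\frac12)$. We have $\|p_j\|\leq2\beta_j\leq\frac18$ and $\|\sigma_i(0)\|\leq2\|p_i\|\leq\frac1{16}$. Thus $\|\sigma_ip_j\|\leq\frac14$, and (M2) holds. The linear part of $g\sigma_i$ is again uniform. Conditioned on it, the translation part $c+R\sigma_i(0)$ is uniform in a disc of radius $\frac12$ that contains $\B(0,\frac7{16})$. The distance in (M3) is therefore at most $1-(7/8)^2<\frac12$.

\medskip
In the next two constructions, the points lie in $\B^d$, the reflections are linear, and $g$ is a uniformly random orthogonal map. Conditions (M2) and (M3) are then automatic.

\medskip
\textbf{Smooth data and general $d$.} Let $d\geq\rho+2$, and let $e_d$ be the last coordinate vector. For $\xi\in\B^\rho$, put
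\[
v(\xi)=\big(\xi/2,\ \kappa(\xi),\ 0,\dots,0\big)\in\R^d,\qquad \kappa(\xi)=\sqrt{1-\|\xi\|^2/4},\qquad \psi(\xi)=\frac{v(\xi)+e_d}{\sqrt2}.
\]
The unit vector $v(\xi)$ is orthogonal to $e_d$. We have $\kappa\geq\sqrt3/2$, $\nabla\kappa=-\xi/(4\kappa)$ and $\nabla^2\kappa=-I/(4\kappa)-\xi\xi^{\top}/(16\kappa^3)$. So $\psi$ satisfies Definition~\ref{def-dim} with $L=1$.

Take a maximal $\sqrt{24\gamma}$-separated set $\xi_0,\dots,\xi_n$ in $\B^\rho$. Then $n+1\geq(24\gamma)^{-\rho/2}\geq2$, and so $n\geq\frac12(24\gamma)^{-\rho/2}$. Let $v_j=v(\xi_j)$, $p_j=\psi(\xi_j)$ and $h(x)=x_d-1/\sqrt2+\gamma$, so that $h(p_j)=\gamma$. Let $\sigma_i$ be the linear reflection that exchanges $v_i$ and $e_d$. It fixes $p_i$. For $j\neq i$ we have $\|v_i-v_j\|^2\geq6\gamma$, and therefore
\[
h(\sigma_ip_j)=\ip{v_i}{p_j}-\frac1{\sqrt2}+\gamma=\gamma-\frac{\|v_i-v_j\|^2}{2\sqrt2}\leq-\gamma .
\]
This is a mirror system for (c). Taking $\rho=d-2$ gives one for (b).

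\textbf{Doubling data.} Let $K=\lfloor\log_2\frac1{\sqrt2\gamma}\rfloor$, so that $\frac1{3\gamma}\leq2^K\leq\frac1{\sqrt2\gamma}$. Fix an alphabet of size $2^\rho$. Choose orthonormal vectors $e_\omega$, one for each word $\omega$ of length at most $K$, including the empty word $\varnothing$. At most $2\gamma^{-\rho}$ vectors are needed. Let $\alpha_l=\sqrt3\cdot2^{-l}$ for $l<K$ and $\alpha_K=2^{1-K}$, so that $\sum_{l'=l}^K\alpha_{l'}^2=4^{1-l}$. For each word $\omega$ of length $K$, define
\[
p_\omega=\frac1{\sqrt2}\Big(\alpha_Ke_\varnothing+\sum_{l=1}^K\alpha_l\,e_{\omega_1\cdots\omega_l}\Big)\in\B^d .
\]
If two words first differ at position $l$, their points are at distance $2^{1-l}$. A ball centered at one of the points therefore contains exactly the points whose words have a given prefix. Unless this set is a single point, the next letter splits it into $2^\rho$ sets of at most half its diameter. Its diameter is at most the radius of the ball, so the point set is $\rho$-doubling.

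Let $h(x)=\ip{e_\varnothing}{x}-\frac{\alpha_K}{2\sqrt2}$, and let $\sigma_\omega$ exchange $e_\varnothing$ and $e_\omega$. Then $\sigma_\omega$ fixes $p_\omega$, and for $\omega'\neq\omega$,
\[
h(p_{\omega'})=-h(\sigma_\omega p_{\omega'})=\frac{\alpha_K}{2\sqrt2}\geq\gamma .
\]
Taking any one of the points as $p_0$ gives a mirror system of size $2^{\rho K}-1\geq\frac12(3\gamma)^{-\rho}$.

In all four cases, Lemma~\ref{lem-mirror} now gives the first term of the bound, since $\delta<\frac1{15}$.

\textbf{The confidence term.} This part is standard. Put mass $1-4\epsilon$ on $(e_1/2,+1)$ and mass $4\epsilon$ on $(-e_1/2,y)$. Use the target $x_1+1$ if $y=+1$, and $x_1$ if $y=-1$. Both instances belong to all four classes. With probability $(1-4\epsilon)^m\geq\exp(-8\epsilon m)$, the sample contains only the first example. On this sample the attackable rate is at least $2\epsilon$ for one of the two values of $y$, even with $Q=\emptyset$. Hence $\exp(-8\epsilon M)\leq\delta$.
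\end{proof}

\begin{remark}
Letting $\gamma\to0$ in Theorem~\ref{the-hard}(a) shows that, without a margin, halfspaces are not learnable under clean-label attacks even in the plane.
\end{remark}

\section{The Convex Hull Defense}
\label{sec-alg}

The attacks above succeed on test points that stick out of their class by more than their height. In Section~\ref{sec-the} we show that such points are rare once the sample is large enough. In Section~\ref{sec-our} we give a learner that cannot be attacked anywhere else.

\subsection{A Sampling Theorem}
\label{sec-the}

Fix an instance $(h,\mathcal D)$ with margin $\gamma$. We call an example $(x,y)$ of the instance \textbf{exposed} for $S$ if there is a unit vector $u$ such that
\begin{equation}
\label{for-exposed}
\ip{u}{x-s}\geq yh(x)
\end{equation}
for all but at most $z$ of the members $(s,y)$ of $S$ that have label $y$.

\begin{theorem}
\label{the-sample}
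Let $N$ be any of the following values that applies to the instance:
\begin{enumerate}
\item[(a)] $4\big(1+\log_{3/2}(2/\gamma)\big)$, if $d=2$;
\item[(b)] $24\,(200/\gamma)^{(d-2)/2}$, if $d\geq3$;
\item[(c)] $2\,(49L/\gamma)^{\rho/2}$, if the instance is $(\rho,L)$-smooth;
\item[(d)] $(8/\gamma)^\rho$, if the instance is $\rho$-doubling.
\end{enumerate}
Let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, the exposed examples are contained in a set of $\mathcal D$-mass at most
\[
\mathrm e\cdot\frac{(z+1)N+\lceil\ln(1/\delta)\rceil}{m}.
\]
\end{theorem}

The proof constructs at most $N$ rankings of the examples, independent of $S$, such that every exposed example is near the top of one of them. Formally, let $\Phi$ be a finite family of measurable functions from examples to $[0,\infty]$. An example $q$ is \textbf{shallow} for $S$ if, for some $\phi\in\Phi$, at most $z$ members $q'$ of $S$ satisfy $\phi(q')\leq\phi(q)$.

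Our first lemma bounds the mass of the shallow examples. Its proof is a leave-$k$-out count, in the spirit of the analysis of the closure algorithm by \citet{AO07}.

\begin{lemma}
\label{lem-rank}
Let $\mu(S)$ be the $\mathcal D$-mass of the examples that are shallow for $S\sim\mathcal D^m$. For every integer $k\geq1$,
\[
\Pr\Big[\mu(S)>\mathrm e\cdot\frac{(z+1)|\Phi|+k}{m}\Big]\leq\mathrm e^{-k}.
\]
\end{lemma}

\begin{proof}
Write $Z=(z+1)|\Phi|$. We may assume $m\geq z+1$, since otherwise the claim is trivial. Draw $m+k$ independent examples. Call a set $I$ of $k$ indices \emph{good} if every example indexed by $I$ is shallow for the other $m$ examples. By exchangeability,
\[
\E\,\mu(S)^k=\E\big[\text{number of good sets}\big]\Big/\binom{m+k}{k}.
\]

Fix the $m+k$ examples. We encode a good set $I$ by a binary word, with one round for each $\phi\in\Phi$ in a fixed order. In the round for $\phi$, scan the indices by nondecreasing value of $\phi$, breaking ties by index. Skip the indices that produced a $1$ in an earlier round. Write $1$ for an index in $I$ and $0$ for an index outside $I$. End the round after its $(z+1)$-th zero.

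Each index in $I$ is preceded, in the order of some $\phi$, by at most $z$ indices outside $I$. It therefore produces a $1$ in that round or an earlier one, and it does so only once. The word thus has exactly $k$ ones and $Z$ zeros, and replaying the scan recovers $I$ from it. So there are at most $\binom{Z+k}{k}$ good sets, and
\[
\E\,\mu(S)^k\leq\prod_{i=1}^k\frac{Z+i}{m+i}\leq\Big(\frac{Z+k}{m}\Big)^k .
\]
Markov's inequality for $\mu(S)^k$ completes the proof.
\end{proof}

Most of our rankings order points by their distance to a fixed \emph{anchor}. Placing the anchors on a surrounding sphere is a classical device for approximating convex bodies \citep{Dudley74,BI75}, which is also used for coresets \citep{Chan06,YAPV08}. We prove the form that we need.

\begin{lemma}
\label{lem-anchor}
For every integer $k\geq1$ and every $\tau\in(0,1]$, there is a set $A\subset\R^k$ with $|A|\leq2k(25/\tau)^{(k-1)/2}$ and the following property. For every $x\in\B^k$ and every unit vector $v$, some $a\in A$ satisfies $\|a-x\|<\|a-s\|$ for all $s$ with $\ip{v}{x-s}\geq\tau$.
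\end{lemma}

\begin{proof}
Let $r=\sqrt\tau$, and let $A$ be a maximal $r$-separated subset of the sphere of radius $2$ about the origin. The open balls of radius $r/2$ around its points are disjoint and lie in the shell with radii $2\pm r/2$. Hence
\[
|A|\leq(4/r+1)^k-(4/r-1)^k\leq2k(5/r)^{k-1}.
\]
The ray from $x$ in direction $v$ meets the sphere at a point $x+\lambda v$ with $\lambda\geq1$. Choose $a=x+\lambda v+\zeta\in A$ with $\|\zeta\|\leq r$. If $\Delta=s-x$ satisfies $\ip{v}{\Delta}\leq-\tau$, then
\[
\|a-s\|^2-\|a-x\|^2=\|\Delta\|^2-2\lambda\ip{v}{\Delta}-2\ip{\zeta}{\Delta}\geq\|\Delta\|^2+2\tau-2r\|\Delta\|\geq\tau>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-sample}]
By Lemma~\ref{lem-rank} with $k=\lceil\ln(1/\delta)\rceil$, it suffices to find a family $\Phi$ with $|\Phi|\leq N$ for which every exposed example is shallow. The family may depend on the instance, because it is used only in the analysis.

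\textbf{Cases (a) and (b).} Let $w$ be the gradient of $h$, and let $\pi$ be the orthogonal projection onto $w^\perp\cong\R^{d-1}$. Put $t_j=(3/2)^j\gamma$ for $j\geq0$. The \emph{layer} $\Lambda_{y,j}$ consists of the examples with label $y$ and height in $[t_j,t_{j+1})$. All heights are at most $2$, so we only need the indices with $t_j\leq2$.

Let $A_j\subset w^\perp$ be given by Lemma~\ref{lem-anchor} with $k=d-1$ and $\tau=t_j/2$. For each layer $\Lambda_{y,j}$ and each $a\in A_j$, include in $\Phi$ the function
\[
\phi_{y,j,a}(s,y')=\begin{cases}\|a-\pi s\|,&\text{if }(s,y')\in\Lambda_{y,j},\\ \infty,&\text{otherwise.}\end{cases}
\]

Suppose $(x,y)\in\Lambda_{y,j}$ is exposed in direction $u$. Let $(s,y)$ be a member of $S$ in the same layer that satisfies \eqref{for-exposed}. Since $|\ip{w}{x-s}|=|h(x)-h(s)|\leq t_j/2$, we have
\[
\ip{\pi u}{\pi x-\pi s}=\ip{u}{x-s}-\ip{u}{w}\ip{w}{x-s}\geq t_j/2 .
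\]
If $\pi u\neq0$, let $v=\pi u/\|\pi u\|$. If $\pi u=0$, no such $s$ exists, and we let $v$ be any unit vector in $w^\perp$. In both cases $\ip{v}{\pi x-\pi s}\geq t_j/2$ for all such $s$. Lemma~\ref{lem-anchor} gives one anchor $a\in A_j$ with $\phi_{y,j,a}(s,y)>\phi_{y,j,a}(x,y)$ for all of them. Members of $S$ outside the layer have value $\infty$. At most $z$ members of $S$ remain, so $(x,y)$ is shallow.

For $d=2$, each layer has at most two anchors, and each label has at most $1+\log_{3/2}(2/\gamma)$ layers. For $d\geq3$, we use $\sum_{j\geq0}(2/3)^{j/2}<6$ and $d-1\leq2^{d-2}$ to get
\[
|\Phi|\leq2\sum_{j\geq0}2(d-1)\Big(\frac{50}{t_j}\Big)^{\frac{d-2}2}\leq24(d-1)\Big(\frac{50}\gamma\Big)^{\frac{d-2}2}\leq24\Big(\frac{200}\gamma\Big)^{\frac{d-2}2}.
\]

\textbf{Case (c).} Here the anchors lie in the parameter space. Let $r=\frac12\sqrt{\gamma/L}$, and let $A$ be a maximal $r$-separated subset of the ball of radius $3/2$ about the origin in $\R^\rho$. Then $|A|\leq(1+3/r)^\rho\leq(49L/\gamma)^{\rho/2}$. For each label $y$ and each $a\in A$, define
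\[
\phi_{y,a}(s,y')=\min\{\|a-\xi'\|:\psi(\xi')=s\}
\]
if $y'=y$ and $s$ is in the image of $\psi$, and $\phi_{y,a}(s,y')=\infty$ otherwise. By compactness, the minimum is attained and the function is lower semicontinuous.

Suppose $(x,y)$ is exposed in direction $u$, with $x=\psi(\xi)$. Let $v=D\psi(\xi)^{\top}u/L$, so that $\|v\|\leq1$. Choose $a=\xi+v/2+\zeta\in A$ with $\|\zeta\|\leq r$. Let $s=\psi(\xi')$ satisfy \eqref{for-exposed}, and put $\Delta=\xi'-\xi$. Taylor's formula gives
\[
\gamma\leq\ip{u}{\psi(\xi)-\psi(\xi')}\leq-L\ip{v}{\Delta}+\frac L2\|\Delta\|^2 .
\]
Consequently,
\begin{align*}
\|a-\xi'\|^2-\|a-\xi\|^2&=\|\Delta\|^2-\ip{v}{\Delta}-2\ip{\zeta}{\Delta}\\
&\geq\frac\gamma L+\frac12\|\Delta\|^2-2r\|\Delta\|\ \geq\ \frac\gamma L-2r^2\ >\ 0 .
\end{align*}
This holds for every preimage $\xi'$ of $s$, so $\phi_{y,a}(s,y)>\phi_{y,a}(x,y)$. Hence $(x,y)$ is shallow.

\textbf{Case (d).} Here we cover the data by small balls, as \citet{DYH21} do. The set $\Omega$ lies in a ball of radius $2$ around any of its points. Apply the doubling property $K$ times, where $4/\gamma<2^K\leq8/\gamma$. This covers $\Omega$ by at most $(8/\gamma)^\rho$ balls of diameter less than $\gamma$. For each ball, include in $\Phi$ the function that is $0$ on the ball and $1$ outside it.

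If $(x,y)$ is not shallow, a ball containing $x$ contains more than $z$ sample points. They all have label $y$, because oppositely labeled points of the instance are at least $2\gamma$ apart. Each is at distance less than $\gamma$ from $x$, and so violates \eqref{for-exposed} for every $u$. Hence $(x,y)$ is not exposed.
\end{proof}

\subsection{The One-Class SVM Approach}
\label{sec-our}

Let $T_{+1}$ and $T_{-1}$ be the points of the poisoned training set $S\cup Q$ with labels $+1$ and $-1$. Given a test point $x$, the learner proceeds as follows.
\begin{enumerate}
\item Compute the two margins $W_z(x,T_{+1})$ and $W_z(x,T_{-1})$ of Definition~\ref{def-svm}.
\item Return the label with the smaller margin, and return $+1$ in case of a tie.
\end{enumerate}
In words, it chooses the class from which $x$ is harder to separate.

\begin{theorem}
\label{the-defense}
If an example $(x,y)$ of the instance is not exposed for $S$, the learner returns $y$ for every $Q$ allowed to the strong attacker. Consequently, with $N$ as in Theorem~\ref{the-sample}, we have $\mathrm{atk}(S)\leq\epsilon$ with probability at least $1-\delta$ whenever
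\[
m\geq\frac{\mathrm e}{\epsilon}\Big((z+1)N+\lceil\ln(1/\delta)\rceil\Big).
\]
\end{theorem}

\begin{proof}
Let $t=yh(x)>0$. All but at most $z$ points of $T_{-y}$ lie in the halfspace $\{s:yh(s)\leq0\}$, which is convex and at distance $t$ from $x$. Therefore $W_z(x,T_{-y})\geq t$.

Suppose that also $W_z(x,T_y)\geq t$. Then some $T'\subseteq T_y$ omits at most $z$ points and has $\mathrm{dist}(x,\mathrm{conv}\,T')\geq t$. Let $u$ be the unit vector pointing from the nearest point of $\mathrm{conv}\,T'$ to $x$, or any unit vector if $T'$ is empty. Then $\ip{u}{x-s}\geq t$ for all $s\in T'$. Since $T_y$ contains every clean sample point with label $y$, the example $(x,y)$ is exposed, a contradiction.

Thus $W_z(x,T_y)<t\leq W_z(x,T_{-y})$, and the learner returns $y$. The second statement follows from Theorem~\ref{the-sample}.
\end{proof}

\begin{remark}
\textbf{(i)} The only parameter of the learner is $z$. One rule attains all four bounds without knowing $\gamma$, $\rho$ or $L$.

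\textbf{(ii)} For clean-label attacks ($z=0$), a prediction requires two convex quadratic programs. It takes polynomial time in every dimension and uses only inner products, so it can be run with a kernel. For $z>0$ one can enumerate the $|S\cup Q|^{O(z)}$ choices of outliers. When both $z$ and $d$ are part of the input, computing $W_z$ is NP-hard \citep[Theorem~1]{DYH21}.
\end{remark}

\textbf{Combining the bounds.} Theorems~\ref{the-hard} and~\ref{the-defense} give every entry of Table~\ref{tab-main}. The case $z=0$ of the following statement answers the question of \citet{BHQS21}.

\begin{corollary}
Fix $d\geq2$, and let $\epsilon,\delta\in(0,\frac1{16}]$ and $\gamma\leq2^{-13}$. Against either attacker, halfspaces with margin $\gamma$ in $\B^d$ have sample complexity
\[
M=\Theta\Big(\frac{(z+1)N+\ln(1/\delta)}{\epsilon}\Big),\qquad
N=\begin{cases}\log(1/\gamma),&d=2,\\ \gamma^{-(d-2)/2},&d\geq3,\end{cases}
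\]
where the implied constants depend only on $d$ and lie between $2^{-O(d)}$ and $2^{O(d)}$.
\end{corollary}

\section{Comparison with the Standard SVM}
\label{sec-svm}

The standard hard-margin SVM returns the affine hyperplane of maximum margin on $S\cup Q$. If only one label is present, it predicts that label. \citet{BHQS21} showed that it needs exponentially many examples in $d$. We determine its dependence on the margin, using an attack with only two poisoning points.

\begin{theorem}
\label{the-svm}
Let $z=0$, $d\geq2$, $\epsilon,\delta\in(0,\frac1{16}]$ and $\gamma\leq2^{-13}$. Against the weak attacker, the standard SVM needs at least $(1728\gamma)^{-(d-1)/2}/(64\epsilon)$ examples, and $O\big((d(25/\gamma)^{(d-1)/2}+\ln(1/\delta))/\epsilon\big)$ examples suffice. Against the strong attacker no sample size suffices, even for instances with margin $1/8$.
\end{theorem}

\begin{proof}
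\textbf{The lower bound.} The annulus $\{\bar u\in\R^{d-1}:\frac12\leq\|\bar u\|\leq\frac{\sqrt3}2\}$ contains a ball of radius $\frac16$. It therefore contains a $\sqrt{48\gamma}$-separated set $\bar u_0,\dots,\bar u_n$ with $n+1\geq(1728\gamma)^{-(d-1)/2}\geq2$. Put
\[
u_i=\Big(\bar u_i,\sqrt{1-\|\bar u_i\|^2}\Big),\qquad p_i=\frac{e_d}4-\frac{u_i}8,\qquad h(x)=x_d .
\]
The last coordinate of $u_i$ is at least $\frac12$. Also $h(p_i)\geq\frac18$ and $\ip{u_i}{p_i}\in[0,\frac18]$. Label all the points $+1$. With $\eta=16\epsilon$, give $p_0$ mass $1-\eta$ and each other point mass $\eta/n$.

Suppose the test point $p_i$ is absent from $S$. Let
\[
c=\frac{\ip{u_i}{p_i}+\gamma}{\|\bar u_i\|^2}\,(\bar u_i,0),\qquad Q=\{(c+2\gamma u_i,+1),\ (c-2\gamma u_i,-1)\}.
\]
Since $h(c)=0$ and $\|c\|\leq\frac12$, both examples lie in $\B^d$ and have height at least $\gamma$. We have $\ip{u_i}{p_i-c}=-\gamma$, and for $j\neq i$,
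\[
\ip{u_i}{p_j-c}=\frac{\|u_i-u_j\|^2}{16}-\gamma\geq2\gamma .
\]
The perpendicular bisector of the two poisoning points therefore separates $S\cup Q$ with margin $2\gamma$. Every other hyperplane has a smaller margin on $Q$ alone. So the SVM returns this bisector, and it misclassifies $p_i$.

If $m\leq n/(32\epsilon)$, each $p_i$ with $i\geq1$ is absent with probability at least $\frac12$. The total mass of these absent points lies in $[0,\eta]$ and has mean at least $\eta/2$. As in Lemma~\ref{lem-mirror}, it exceeds $\epsilon$ with probability greater than $\delta$. Since $n\geq\frac12(1728\gamma)^{-(d-1)/2}$, this proves the lower bound.

The instance has margin $\frac18$ for every choice of $\gamma$, and $Q$ is always allowed to the strong attacker. Letting $\gamma\to0$ proves the last claim of the theorem.

\textbf{The upper bound.} Against the weak attacker, the SVM has margin at least $\gamma$ whenever both labels are present. If it errs on $(x,y)$, there is thus a unit vector $v$ with $\ip{v}{x-s}\geq\gamma$ for all $(s,y)\in S$. This is vacuous when $S$ has no example with label $y$. Take $A$ from Lemma~\ref{lem-anchor} with $k=d$ and $\tau=\gamma$. For each label $y$ and each $a\in A$, rank the examples with label $y$ by their distance to $a$, and give the others the value $\infty$. Every attackable example is shallow for these $2|A|$ functions, and Lemma~\ref{lem-rank} gives the bound.
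\end{proof}

\section{Discussion}

We have determined how the sample complexity of halfspaces under clean-label attacks depends on the margin, the error, the confidence and the number of mislabeled points. Some questions remain. Our bounds for general data differ by a factor $2^{O(d)}$, so the exact exponential rate in $d$ at a fixed margin is not settled. Our lower bound for doubling data uses a large ambient dimension, and we do not know the exponent when $d$ is comparable to $\rho$. Finally, our learner does not output a halfspace. It would be interesting to know whether a learner that does can attain the exponent $(d-2)/2$ against the weak attacker for $d\geq3$.

\end{document}
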